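# A Short Proof of the Regret Bound for ADSWITCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer, Gajane and Ortner (2019) showed that their algorithm ADSWITCH has regret $O(\sqrt{KLT\log T})$ over $T$ steps of a $K$-armed bandit problem with an unknown number $L$ of changes. We give a short, self-contained proof of the same bound for the same algorithm, with explicit constants. The main observation is deterministic: between two restarts, the rewards of the good arms are consistent with a single stationary bandit problem. Comparing all arms with the best mean of this fictitious problem replaces the six cases of the original analysis by one inequality. A counting argument replaces its backward induction.

**Keywords:** switching bandits, dynamic regret, elimination algorithms

## 1. Introduction

In a switching bandit problem, a learner repeatedly selects one of $K$ arms whose mean rewards change at unknown times. An arm that was rightly discarded may later become the best one, so discarded arms have to be tried again. The right frequency of these trials depends on the number of changes $L$. The algorithm ADSWITCH of Auer et al. (2019) achieves regret $O(\sqrt{KLT\log T})$ without being told $L$.

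The idea behind the algorithm is easy to explain, but its analysis is long. In this paper we prove the bound using only the Azuma–Hoeffding inequality, counting, and the fact that pairwise intersecting intervals have a common point.

### 1.1. Related work

For known $L$, regret $\tilde O(\sqrt{KLT})$ is achieved by EXP3.S (Auer et al., 2002). The work closest to ours is Auer et al. (2019), which contains the only analysis of ADSWITCH for general $K$ that we know of. The algorithm and the theorem are theirs. So are, in substance, Lemmas 2, 3 and 4(a) below and the calculation in Section 4.6.2, all of which we prove again.

Several other algorithms adapt to an unknown amount of change. Chen et al. (2019) treat contextual bandits, and Wei and Luo (2021) give a reduction that runs copies of a base learner on many time scales. Abbasi-Yadkori et al. (2022) and Suk and Kpotufe (2022) count only switches of the best arm, or only significant ones. They use importance weighting and Freedman's inequality, and their main theorems carry factors $\log^2(KT)$ and $\log^3T$, respectively. Levy et al. (2026) allow classes of arms with different numbers of changes, with a factor $\log^2(KT)$. Zhang (2026) handles oblivious adversaries by combining EXP3.S with mirror descent on dyadic intervals, with a factor $\log^4T$. These results are more general in various directions, but they concern other algorithms and do not state the factor $\sqrt{\log T}$.

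Some of our steps have precedents. Wei and Luo (2021) split the regret at a reference value, in their case an optimistic estimate computed by the learner. Our reference value exists only in the analysis. Intersecting confidence intervals over many windows is familiar from adaptive estimation (Goldenshluger and Nemirovski, 1997). That the best arm survives elimination is the standard argument for stationary bandits (Even-Dar et al., 2006), which we apply to fictitious means.

### 1.2. Outline

We state the theorem and explain the approach in Section 2, and recall the algorithm in Section 3. Section 4 contains the complete proof.

## 2. Problem statement and result

The means $\mu_t(a)$ of the arms $a=1,\dots,K$ at steps $t=1,\dots,T$ are fixed in advance. The learner knows only $K$ and $T\ge2$. At step $t$ it selects an arm $a_t$ and observes a reward $r_t\in[0,1]$ whose conditional mean, given the past and $a_t$, is $\mu_t(a_t)$.

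A *segment* is a maximal time interval on which no mean changes. Let $a_t^*$ be an optimal arm at step $t$, chosen to be constant on each segment. The regret is

$$R=\mathbb E\sum_{t=1}^T\big[\mu_t(a_t^*)-\mu_t(a_t)\big].$$

As in Auer et al. (2019), $L$ is the number of steps $t\ge 1$ with $\mu_t\neq\mu_{t-1}$, where $\mu_0\equiv0$. The number of segments $S$ is thus at most $L+1$. The algorithm contains a constant $C_1$, which the original paper takes to be sufficiently large.

**Theorem 1** *Let $C_1\ge32$ and $c=\sqrt{C_1/2}$. The regret of* ADSWITCH *satisfies*

$$R\le 7(c+30)\sqrt{KST\log T}.$$

*In particular, $R\le C\sqrt{KLT\log T}$ with $C=10(c+30)$.*

The second claim follows from the first, since $S\le2L$ if $L\geq1$, and $R=0$ if $L=0$.

### 2.1. Two difficulties and how to avoid them

#### 2.1.1. Choosing the benchmark

The original proof splits the regret at the true mean of the best arm that has not been evicted. This benchmark moves with the changes and the evictions. One has to distinguish the ways in which it can move, and to follow what happens when an arm that caused an eviction is itself evicted.

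We use one number $m$ for the whole period between two restarts. The tests of the algorithm force all empirical means to stay below $m$, up to a confidence width. They also keep each empirical mean from falling much further below $m$ than the gap recorded for that arm. These statements hold however often the true means change.

#### 2.1.2. Waiting for a check

Regret also accumulates while an optimal arm is not being sampled, and this wait may extend over many segments. The original proof controls it by backward induction. We bound the cost of each waiting step by a multiple of the probability that a decisive check starts at that step. At most one such check is counted per restart, so the total follows from linearity of expectation.

## 3. The algorithm ADSWITCH

For a time interval $I$, let $n_I(a)$ be the number of selections of $a$ in $I$, and let $\hat\mu_I(a)$ be the average of the rewards they gave. Put

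$$w(n)=\sqrt{\frac{2\log T}{n}},\qquad n_\epsilon=\left\lceil\frac{2\log T}{\epsilon^2}\right\rceil,\qquad p_\ell=\sqrt{\frac{\ell}{KT\log T}}.$$

For $\epsilon\le1/2$ we have $w(n_\epsilon)\le\epsilon$ and $n_\epsilon\le3(\log T)/\epsilon^2$.

The algorithm runs in *episodes* $\ell=1,2,\dots$, and we write $\ell(t)$ for the episode of step $t$. At each step the arms are divided into sets $\mathrm{GOOD}_t$ and $\mathrm{BAD}_t$. In the conditions below, $I=[s,t]$ is any interval of the current episode that ends at the current step $t$, and $J$ is any interval of the episode so far.

Let $M_I=\max_{a\in\mathrm{GOOD}_t}\hat\mu_I(a)$. A good arm $a$ is *evicted* if for some $I$ with $n_I(a)\ge2$,

$$M_I-\hat\mu_I(a)>\sqrt{\frac{C_1\log T}{n_I(a)-1}}=c\,w(n_I(a)-1).\tag{1}$$

It is then bad for the rest of the episode, and for one such $I$ the algorithm records

$$\tilde\mu(a)=\hat\mu_I(a),\qquad\tilde\Delta(a)=M_I-\hat\mu_I(a).\tag{2}$$

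We suppress the episode index of these quantities. The tests for a change, applied to intervals in which $a$ was selected, are

$$|\hat\mu_I(a)-\hat\mu_J(a)|>w(n_I(a))+w(n_J(a))\qquad\text{for }a\in\mathrm{GOOD}_t,\tag{3}$$

$$|\hat\mu_I(a)-\tilde\mu(a)|>\tilde\Delta(a)/4+w(n_I(a))\qquad\text{for }a\in\mathrm{BAD}_t.\tag{4}$$

> **Algorithm 1** ADSWITCH (Auer et al., 2019)
>
> Every episode starts with all arms good and with no obligations. Step $t$ of episode $\ell$ proceeds as follows.
>
> 1. For each bad arm $a$ and each $\epsilon\in\{\frac12,\frac14,\dots\}$ with $\epsilon\ge\tilde\Delta(a)/16$, create with probability $\epsilon p_\ell$ an *obligation* to select $a$ a total of $n_\epsilon$ times from step $t$ on.
> 2. Call an arm *eligible* if it is good or has an obligation. Select the least recently selected eligible arm.
> 3. If (3) or (4) holds, end the episode. The next one starts at step $t+1$.
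> 4. Otherwise, delete the fulfilled obligations and evict the good arms that satisfy (1).

A selection counts towards all pending obligations of the selected arm. Lemma 4(a) shows that $M_I$ in (1) is defined, and the proof of Lemma 5 shows that a good arm always remains. Since $c\ge4$, the interval $I$ used in (2) satisfies

$$w(n_I(a))\le w(n_I(a)-1)<\tilde\Delta(a)/4.\tag{5}$$

## 4. Regret analysis

### 4.1. Preliminaries

Write $B=\sqrt{KST\log T}$. The theorem is trivial if $K=1$ or $K>T$, so let $2\le K\le T$. Call step $t$ *clean* if

$$|\hat\mu_I(a)-\mu_s(a)|\le w(n_I(a))\tag{6}$$

for every interval $I=[s,u]$ with $u<t$ that lies in one segment, and every arm $a$ selected in $I$. The clean steps form an initial part of $[1,T]$. Whether $t$ is clean is determined before step $t$ begins.

**Lemma 2** *The expected number of steps that are not clean is at most $2$.*

**Proof** Fix $a$, $s$ and $n\le T$. Take the first $n$ rewards of $a$ from step $s$ to the end of its segment, subtract $\mu_s(a)$ from each, and pad with zeros if there are fewer than $n$. This gives martingale differences with values in an interval of length one. By the Azuma–Hoeffding inequality, their sum exceeds $nw(n)$ in absolute value with probability at most $2e^{-2nw(n)^2}=2T^{-4}$. By a union bound, all steps are clean except with probability $2K/T^2\le2/T$. ∎

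### 4.2. Counting episodes and pieces

A *piece* is a nonempty intersection of an episode with a segment.

**Lemma 3** *The clean steps lie in at most $S$ episodes and at most $2S$ pieces.*

**Proof** Consider an episode that ends before some clean step, and suppose it lies in one segment. Then (6) holds on all its subintervals, which rules out (3). By (5) and (6), each $\tilde\mu(a)$ is within $\tilde\Delta(a)/4$ of the true mean, which rules out (4). So the episode could not have ended.

Hence each such episode contains two consecutive steps from different segments, and there are only $S-1$ such pairs. Finally, every piece begins where an episode or a segment begins. ∎

### 4.3. Fairness of the selection rule

**Lemma 4** *Let $I$ be an interval and $a$ an arm.*

*(a) If $a$ is eligible throughout $I$, then $n_I(a)\ge n_I(b)-1$ for every arm $b$.*

*(b) If $a$ is eligible at $K$ steps of $I$, consecutive or not, then $a$ is selected in $I$.*

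**Proof** If an arm $b\ne a$ is selected at steps $t<t'$ and $a$ is eligible at $t'$, then $a$ must have been selected in between. This gives (a). If (b) failed, the arms selected at those $K$ steps would therefore be distinct and different from $a$, which is impossible. ∎

### 4.4. Assigning a level to each episode

Let $D_t(a)=\tilde\Delta(a)$ if $a\in\mathrm{BAD}_t$, and $D_t(a)=0$ otherwise. The following lemma holds for every sequence of rewards.

**Lemma 5** *Each episode has a* level *$m\in[0,1]$ with the following properties. For every arm $a$ evicted in the episode,*

$$\tilde\mu(a)+\tfrac34\tilde\Delta(a)\le m\le\tilde\mu(a)+\tfrac54\tilde\Delta(a).\tag{7}$$

*For all steps $s<t$ of the episode and every arm $a$ with $n=n_{[s,t-1]}(a)\ge2$,*

$$m-(c+1)\,w(n-1)-\tfrac32D_t(a)\le\hat\mu_{[s,t-1]}(a)\le m+w(n).\tag{8}$$

**Proof** Let $E$ be the episode without the step, if any, at which (3) or (4) holds. For an arm $a$, consider the confidence intervals

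$$\big[\hat\mu_I(a)-w(n_I(a)),\ \hat\mu_I(a)+w(n_I(a))\big]$$

of all time intervals $I\subseteq E$ throughout which $a$ is good and in which it is selected. Any two of them intersect, because (3) fails on $E$, and each meets $[0,1]$. Finitely many pairwise intersecting closed intervals all contain their largest left endpoint. So these intervals have a common point $m(a)\in[0,1]$. Let $m=\max_am(a)$, attained by an arm $b$.

Let $I=[s,t]\subseteq E$, let $a\in\mathrm{GOOD}_t$ have $n_I(a)\ge2$, and put $x=w(n_I(a)-1)$. By Lemma 4(a), every $a'\in\mathrm{GOOD}_t$ satisfies $|\hat\mu_I(a')-m(a')|\le x$. Thus $M_I\le m+x$. For $a=b$ this gives $M_I-\hat\mu_I(b)\le2x<cx$, so $b$ is never evicted. Therefore, for any such $a$, we also have $M_I\ge\hat\mu_I(b)\ge m-x$, and so

$$|M_I-m|\le w(n_I(a)-1).\tag{9}$$

For the interval used in (2) we have $M_I=\tilde\mu(a)+\tilde\Delta(a)$. Hence (9) and (5) give (7).

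To prove (8), let $I=[s,t-1]\subseteq E$. If $a\in\mathrm{GOOD}_t$, the upper bound follows from $m(a)\le m$. The lower bound follows from (9), since (1) failed for $a$ at step $t-1$. If $a\in\mathrm{BAD}_t$, then

$$|\hat\mu_I(a)-\tilde\mu(a)|\le\tilde\Delta(a)/4+w(n).$$

Indeed, if $a$ was bad at step $t-1$, this is the failure of (4). If it was evicted at that step, this follows from the failure of (3) together with (5). Now (7) gives (8). ∎

### 4.5. Bounding the regret of a single step

Let $N_t(a)$ be the number of selections of $a$ before step $t$ in the piece of $t$, and put

$$v(n)=\sqrt{\frac{6\log T}{n+1}}.$$

Then $v(n)\ge w(n-1)$ for $n\ge2$, and $v(n)\ge1$ for $n\le1$. Let $t$ be clean and let $m$ be the level of its episode. Applying (6) and (8) to the part of the piece before $t$ gives, for every arm $a$,

$$m-(c+2)\,v(N_t(a))-\tfrac32D_t(a)\le\mu_t(a)\le m+2v(N_t(a)).\tag{10}$$

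For $N_t(a)\le1$ this holds trivially, as $m$ and $\mu_t(a)$ lie in $[0,1]$.

We use the lower bound for $a_t$, and the upper bound for $a_t^*$ when it is eligible. For the remaining steps we need one more definition. Let $h_t\geq 0$ be the largest integer such that the $Kh_t$ steps starting with $t$ lie in one segment. If $a_t^*$ is bad, put

$$\delta_t=\mu_t(a_t^*)-\tilde\mu(a_t^*)-\tilde\Delta(a_t^*)/4.$$

Call a clean step $t$ *exposed* if, when it begins, $a_t^*$ is bad, has no obligation, and

$$\delta_t\ge\max\{\tilde\Delta(a_t^*)/4,\ 4v(h_t)\}.\tag{11}$$

For exposed $t$, let $\epsilon_t$ be the power of two in $[\delta_t/4,\delta_t/2)$. For all other steps, let $\epsilon_t=0$.

**Lemma 6** *At every clean step,*

$$\begin{aligned}\mu_t(a_t^*)-\mu_t(a_t)\le{}&(c+2)\,v(N_t(a_t))+2v(N_t(a_t^*))\,\mathbb 1\{a_t^*\text{ eligible}\}+4v(h_t)\\&+\tfrac32D_t(a_t)+4\epsilon_t.\end{aligned}\tag{12}$$

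**Proof** By (10), it suffices to show that $\mu_t(a_t^*)-m\le4v(h_t)+4\epsilon_t$ when $a_t^*$ is not eligible. In that case $a_t^*$ is bad and has no obligation, and (7) gives $\mu_t(a_t^*)-m\le\delta_t-\tilde\Delta(a_t^*)/2$. If (11) fails, this is at most $4v(h_t)$. Otherwise $t$ is exposed and $\delta_t\le4\epsilon_t$. ∎

The level depends on the whole episode, including rewards after step $t$. This causes no difficulty when taking expectations, since it does not appear in (12).

### 4.6. Summing over the steps

All sums over $t$ in this section range over the clean steps.

#### 4.6.1. The confidence widths

Suppose that in a list of at most $T$ nonnegative integers, no value occurs more than $2KS$ times. Its $j$-th smallest entry $x_j$ then satisfies $x_j+1\ge j/(2KS)$, so

$$\sum_jv(x_j)\le\sqrt{12KS\log T}\,\sum_{j=1}^Tj^{-1/2}\le7B.$$

By Lemma 3, this applies to each of the three terms in the first line of (12):

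- $N_t(a_t)$ takes each value at most once per arm and piece.
- Over the steps at which $a_t^*$ is eligible, $N_t(a_t^*)$ takes each value at most $K$ times per piece, by Lemma 4(b).
- $h_t$ takes each value at most $K$ times per segment.

Thus the first line of (12) sums to at most $7(c+8)B$.

#### 4.6.2. The cost of checking

Every selection of a bad arm at a clean step serves an obligation created at a clean step of the same episode. So $\sum_tD_t(a_t)$ is covered if we charge $n_\epsilon\tilde\Delta(a)$ whenever such an obligation is created. Given the past, the expected charge for a bad arm $a$ at a clean step $t$ is

$$\sum_{\epsilon\ge\tilde\Delta(a)/16}\epsilon\,p_{\ell(t)}\,n_\epsilon\,\tilde\Delta(a)\le3p_S\log T\sum_{\epsilon\ge\tilde\Delta(a)/16}\frac{\tilde\Delta(a)}{\epsilon}\le96\,p_S\log T.$$

Here we used $\ell(t)\le S$ and summed a geometric series over $\epsilon\in\{\frac12,\frac14,\dots\}$. Adding over arms and steps gives

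$$\mathbb E\sum_tD_t(a_t)\le96\,KTp_S\log T=96B.\tag{13}$$

#### 4.6.3. The cost of waiting

Let $t$ be exposed. By (11) and $\delta_t\le1$, we have $\tilde\Delta(a_t^*)/16\le\epsilon_t<1/2$. So at step $t$ the algorithm creates an obligation for $a_t^*$ with parameter $\epsilon_t$ with probability $\epsilon_tp_{\ell(t)}$. If it does, call $t$ a *hit*.

**Lemma 7** *Every episode contains at most one hit.*

**Proof** Let $t$ be a hit, and put $a=a_t^*$ and $n=n_{\epsilon_t}$. By (11), $\epsilon_t\ge v(h_t)$. Thus $n\le3(\log T)/\epsilon_t^2\le(h_t+1)/2$, and so $h_t\ge 2n-1\ge n$.

Suppose that a later step $t'$ of the same episode is exposed. Then the obligation is fulfilled at some step $u<t'$ in the segment of $t$. If $t'$ lies in this segment, this is because $a=a_{t'}^*$ has no obligation when $t'$ begins. Otherwise, the $Kn$ steps starting with $t$ lie in the segment and precede $t'$, and by Lemma 4(b) they suffice to fulfil it.

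Since $t'$ is clean, (6) applies to $[t,u]$. As $w(n)\le\epsilon_t<\delta_t/2$, we obtain

$$\hat\mu_{[t,u]}(a)-\tilde\mu(a)-\tilde\Delta(a)/4\ge\delta_t-w(n)>w(n).$$

So (4) holds at step $u$, and the episode ends before $t'$, a contradiction. ∎

Both $\epsilon_t$ and $\ell(t)$ are determined before step $t$ begins. Therefore, by Lemmas 3 and 7,

$$\mathbb E\sum_t\epsilon_t=\mathbb E\sum_t\frac{\mathbb 1\{t\text{ is a hit}\}}{p_{\ell(t)}}\le\sum_{\ell=1}^S\frac1{p_\ell}\le2B.\tag{14}$$

#### 4.6.4. Proof of Theorem 1

By Lemma 2, the steps that are not clean contribute at most $2\le2B$ to the regret. Summing (12) over the clean steps and using Section 4.6.1, (13) and (14), we get

$$R\le2B+7(c+8)B+\tfrac32\cdot96B+4\cdot2B=7(c+30)B.\qquad∎$$

## 5. Conclusion

We have proved the $O(\sqrt{KLT\log T})$ bound for ADSWITCH without changing the algorithm, and shown that $C_1=32$ is large enough. The proof rests on two facts: every episode has a level, and every episode has at most one hit. The first uses only that the tests have not yet detected a change, so it may also help in analyzing other algorithms that restart when confidence intervals become disjoint.
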